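# The Optimal Error of Simulation Methods for Brown–Resnick Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Brown–Resnick process is the maximum of a Poisson family of Gaussian paths. We estimate the least possible probability that fewer than $k$ of these paths, selected by any rule, fail to reproduce the process on $[0,b]^d$. For $b\in\mathbb N$ and $k\ge b^d$ it lies between $(cb^d/k)^{\nu k/d}$ and $(Cb^d/k)^{\nu k/d}$. Here either $\nu\in(0,2)$ is the smoothness of the Gaussian field, defined by a two-sided spectral condition, or $\nu=2$ and the field is $C^2$ with nondegenerate gradient. The constants are independent of $b$ if the variogram grows faster than the logarithm. Truncated series with independent, identically distributed terms cannot attain this rate. The proof also gives the order of the $k$-th root of the probability that $k$ independent Gaussian fields of this kind, with independent normal heights, all appear on their upper envelope.

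## Preface

Brown–Resnick processes [BR77, KSH09] are a standard model for spatial extremes such as heavy rainfall, and many quantities of interest must be found by simulation. Oesting [Oes09] (see also [OKS12]) derived five simulation methods from five representations of the process. He measured their error by the probability that the approximation differs from the true realization somewhere in the window. He bounded this error from above in the Brownian case and asked which method is optimal.

All five representations produce the same Poisson process of paths, and the methods differ in which paths they retain. We therefore minimize the error over *all* selection rules. Under condition (R) or (S) of Definition 1.1, the least error $e(k,b)$ attainable on $[0,b]^d$ with fewer than $k$ paths satisfies
$$
\Big(\frac{c\,b^d}{k}\Big)^{\nu k/d}\le e(k,b)\le\Big(\frac{C\,b^d}{k}\Big)^{\nu k/d},\qquad k\ge b^d
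$$
(Theorem 3.2). The constants are independent of $b$ under the growth condition (G). All variograms $|h|^\alpha$ are covered. For them $\nu=\alpha/2$ if $\alpha<2$, and $\nu$ jumps to $2$ at $\alpha=2$.

The error of a truncated series decays at best exponentially in $k$. We give two exact methods which do better, when cost is counted in Gaussian paths drawn. Under (G), the first is optimal up to a constant factor for errors $\varepsilon\in[e^{-b^d},1/2]$. The second is optimal up to a constant factor for fixed $b$ and $\varepsilon\to0$, and needs the exponent functional to be known.

The paths that cannot be omitted are the extremal functions of Dombry and Eyi-Minko [DE13]. Their number is known to be finite, and its mean is studied in [OSZ18]. We know of no earlier determination of its tail. The exact algorithms in [DM15, DEO16, OSZ18, LBDM19], surveyed in [OS22], are analysed through moments of their cost. Our problem is also a relative of Sylvester's question whether random points are in convex position. For $k$ uniform points in a convex body in $\mathbb R^{d+1}$ this has probability $k^{-2k/d}e^{O(k)}$ [Val95, Bár01]. Theorem 3.4 is a counterpart for Gaussian fields, including rough ones.

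Chapter 1 provides the basic notions. Chapter 2 treats extremal functions and proves the main tool, a description of a Gaussian path near its maximum which is uniform over all continuous drifts and loses no logarithmic factor. Chapter 3 contains the error estimates and the methods, and Chapter 4 compares them.

## Notation

| Symbol | Meaning |
|---|---|
| $A$, $K$ | $[0,1]^d$ and $[0,b]^d$, where $b\in\mathbb N$ |
| unit cube | a set $z+A$ with $z\in\mathbb Z^d$ |
| $\lvert t\rvert$, $\lVert t\rVert$ | Euclidean norm and maximum norm |
| $r$ | a dyadic scale $2^{-j}$, $j\ge0$ |
| $T(h)$ | lexicographically first maximizer of $h\in C(A)$ |
| $D(h,\eta)$ | diameter, in the maximum norm, of $\{t\in A:h(t)\ge\max_Ah-\eta\}$ |
| $\Gamma_1<\Gamma_2<\dots$ | arrival times of a Poisson process of rate one |
| $c$, $C$ | positive constants depending only on the variogram and $d$, unless stated otherwise |

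## 1 Introduction

### 1.1 Random fields

Let $W$ be a centred Gaussian field on $\mathbb R^d$ with continuous paths, stationary increments and $W(0)=0$. Its variogram has the form
$$
\gamma(h)=\tfrac12\mathbb EW(h)^2=\int(1-\cos\langle h,x\rangle)\,\mu(dx)+\tfrac12\langle h,\Sigma h\rangle ,
$$
where $\mu$ is symmetric and integrates $1\wedge|x|^2$. Splitting $\mu$ into symmetric summands splits $W$ into independent fields.

**Definition 1.1.** Throughout, one of the following two conditions is assumed.

* **(R)** For some $\nu\in(0,2)$ we have $\mu(dx)\ge c(1+|x|)^{-d-2\nu}dx$, and $\mu(|x|>R)\le CR^{-2\nu}$ for $R\ge1$.
* **(S)** $W$ has $C^2$ paths and $\nabla W(0)$ has a nonsingular covariance matrix. In this case we put $\nu=2$.

For estimates that are uniform in $b$ we also assume

* **(G)** $\gamma(h)/\log|h|\to\infty$ as $|h|\to\infty$.

**Remark 1.2.** For $0<\alpha<2$, the variograms $|h|^\alpha$ and $1-e^{-|h|^\alpha}$ satisfy (R) with $\nu=\alpha/2$. The variogram $|h|^2$ satisfies (S). Matérn variograms satisfy (R) for smoothness below $2$ and (S) for smoothness above $2$. Smoothness exactly $2$ is not covered.

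In either case $\gamma(h)\le C|h|^{\nu\wedge1}$ for $|h|\le1$. We use the following consequence of the inequalities of Dudley and Borell [AT07]. Suppose that a centred Gaussian field on a fixed cube has bounded variance and increment variances at most $C|s-t|^a$. Then its Hölder norms of order below $a/2$ have Gaussian tails, with constants depending only on these bounds, the order and the cube.

### 1.2 Poisson point processes

For a Poisson process $\Phi$ with diffuse $\sigma$-finite intensity $\Lambda$ and measurable $F\ge0$, the Mecke formula [LP18, Theorem 4.4] states that
$$
\mathbb E\sum_{f_1,\dots,f_n\in\Phi\ \mathrm{distinct}}F\big(f_1,\dots,f_n,\Phi\setminus\{f_1,\dots,f_n\}\big)=\int\mathbb EF(f_1,\dots,f_n,\Phi)\,d\Lambda^{n}.
$$

## 2 Brown–Resnick Processes

### 2.1 Extremal functions

Put $\xi=W-\gamma$ and $\Lambda=\int_{\mathbb R}e^{-u}\,\mathbb P(u+\xi\in\cdot)\,du$. For independent copies $\xi_i$, independent of the $\Gamma_i$, the family $\Phi=\{\xi_i-\log\Gamma_i\}$ is a Poisson process with intensity $\Lambda$. The *Brown–Resnick process* is $Z=\max_{f\in\Phi}f$. It has standard Gumbel margins, and $\Lambda$ is invariant under translations of $\mathbb R^d$ [KSH09; Oes09, Chapter 2]. Adding $\log\tau$ to all functions changes the intensity to $\tau\Lambda$.

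For compact $B$ and $g\in C(B)$, the *exponent functional* is
$$
V_B(g)=\Lambda(f\not\le g\text{ on }B)=\mathbb Ee^{\max_B(\xi-g)} .
$$
With $\theta_B=V_B(0)<\infty$ we have
$$
e^{-\min_Bg}\le V_B(g)\le\theta_B\,e^{-\min_Bg}. \tag{2.1}
$$

**Definition 2.1.** A member of a family of functions is *extremal* on $B$ if, at some point of $B$, it is strictly larger than all other members. We write $N_B$ for the number of extremal members of $\Phi$. The *optimal error* $e(k,b)$ is the infimum of
$$
\mathbb P\big(\max_{f\in\Psi}f(t)\ne Z(t)\text{ for some }t\in K\big)
$$
over all random subfamilies $\Psi\subset\Phi$ with fewer than $k$ members.

Parts (a) and (b) of the next lemma go back to [DE13]. Part (c) is a Gamma-type identity in the spirit of [MZ96].

**Lemma 2.2.** *Let $B$ be a finite union of unit cubes.*

*(a) Almost surely $N_B<\infty$, and a subfamily of $\Phi$ has maximum $Z$ on $B$ exactly when it contains all extremal functions. In particular $e(k,b)=\mathbb P(N_K\ge k)$.*

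*(b) Given the extremal functions, the others form a Poisson process with intensity $\Lambda$ restricted to $\{f\le Z\text{ on }B\}$.*

*(c) Given $N_B=n$, the variable $V_B(Z)$ has the law of $\Gamma_n$. Moreover $\mathbb EN_B<\infty$.*

*Proof.* Since $\theta_B<\infty$, only finitely many functions exceed any given level on $B$. Almost surely there are no ties at rational points, so at each rational point of $B$ the maximum is attained by an extremal function. Continuity gives (a).

Let $\mathcal E_n$ be the set of $n$-tuples all of whose members are extremal within the tuple. Up to null sets, a tuple from $\Phi$ lists the extremal functions exactly when it belongs to $\mathcal E_n$ and all other functions lie below its maximum $g$. The Mecke formula gives (b). It also shows that, on $\{N_B=n\}$, the randomly ordered extremal functions have density $\mathbf 1_{\mathcal E_n}e^{-V_B(g)}/n!$ with respect to $\Lambda^n$. Substituting $f_i-\log\tau$ for $f_i$ yields
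$$
\mathbb P(N_B=n)=\tau^n\,\mathbb E\big[e^{-(\tau-1)V_B(Z)};N_B=n\big],\qquad\tau>0,
$$
which identifies the Gamma law. Finally, $Z\ge\xi_1-\log\Gamma_1$ and (2.1) give $\mathbb EN_B=\mathbb EV_B(Z)\le\theta_B\,\mathbb Ee^{-\min_B\xi}<\infty$. ∎

**Lemma 2.3.** *Assume (G). Then $\xi(t)\to-\infty$ almost surely as $|t|\to\infty$, and $\theta_{B}\ge c\,\#B$ for finite $B\subset\mathbb Z^d$. If $A_1,\dots,A_{b^d}$ are the unit cubes in $K$, then*
$$
\sum_iV_{A_i}(g)\le C\,V_K(g),\qquad g\in C(K). \tag{2.2}
$$

Without (G), inequality (2.2) holds trivially with $C=b^d$.

*Proof.* Put $\rho(z)=\mathbb E\exp(\frac12\max_A\xi+\frac12\max_{z+A}\xi)$. The law of $\max_{z+A}W-W(z)$ does not depend on $z$. Also $\min_{z+A}\gamma\ge(1-o(1))\gamma(z)$, because $\sqrt\gamma$ is subadditive. Hölder's inequality with exponents $3/2,6,6$ gives
$$
\rho(z)\le C\big(\mathbb Ee^{3W(z)/4}\big)^{2/3}e^{-(1/2-o(1))\gamma(z)}=Ce^{-(1/8-o(1))\gamma(z)} .
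$$
Thus $\sum_{z\in\mathbb Z^d}\rho(z)<\infty$. As $\max_A\xi\ge0$, the first assertion follows.

Write $A_i=z_i+A$, $E_i=\{f\not\le g\text{ on }A_i\}$ and $v_i=\Lambda(E_i)$. By (2.1), translation invariance and $x\wedge y\le\sqrt{xy}$,
$$
\Lambda(E_i\cap E_l)\le\mathbb E\big[v_ie^{\max_{A_i}\xi}\wedge v_le^{\max_{A_l}\xi}\big]\le\sqrt{v_iv_l}\,\rho(z_l-z_i).
$$
Hence, by the Cauchy–Schwarz inequality,
$$
\Big(\sum_iv_i\Big)^2\le V_K(g)\sum_{i,l}\Lambda(E_i\cap E_l)\le C\,V_K(g)\sum_iv_i .
$$
The same argument applied to the sets $\{f(z)>0\}$, $z\in B$, gives the bound on $\theta_B$. ∎

### 2.2 Gaussian paths near their maximum

We shall compare one path with the maximum $g$ of all the others. On the rare events of interest little is known about $g$, so the estimates must hold for every $g$. A global modulus of continuity would cost a logarithmic factor. For fractional Brownian motion on the line with a fixed drift or none, related questions are studied in [BJ21, Mön26].

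Call a random $h\in C(A)$ *$\kappa$-isolated at level $i$* if
$$
\mathbb P\big(D(h,x2^{-i\nu})>2^{-i}\big)\le\kappa\sqrt x\qquad\text{for all }x>0 .
$$
Isolation at coarse levels prevents the maximizer from moving to an exceptional point of an independent fine perturbation. To state this, put $\ell(u)=\sqrt{\log(e+u)}$.

**Lemma 2.4.** *Let $r=2^{-j}$ and $\kappa\ge1$, and let $h$ be $\kappa$-isolated at all levels $0\le i<j$. Let $(Y,M)$ be a pair of random functions on $A$, independent of $h$, with $Y$ continuous, $M$ lower semicontinuous and $|Y|\le r^\nu M$. Suppose that $\mathbb P(\sup_{I\cap A}M>\lambda)\le2e^{-\lambda^2/a^2}$ for all $\lambda>0$ and all cubes $I$ of side $r$. Put*
$$
M^s=\sup_{t\in A}\frac{M(t)}{\ell(\|t-s\|/r)},\qquad T=T(h+Y).
$$
*Then $\mathbb P(M^T>\lambda)\le C\kappa e^{-\lambda/C}$, where $C$ depends only on $a$, $d$ and $\nu$.*

*Proof.* For fixed $s$, a union bound over a grid of cubes of side $r$ gives $\mathbb P(M^s>\lambda)\le Ce^{-\lambda^2/C}$. By independence this also holds for $s=T':=T(h)$.

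Let $\lambda\ge1$ and suppose that $M^{T'}\le\lambda$. Then
$$
h(T')-h(T)\le Y(T)-Y(T')\le2\lambda r^\nu\ell(\|T-T'\|/r).
$$
If $2^pr<\|T-T'\|\le2^{p+1}r$ with $p\ge1$, then $i=j-p$ lies in $[0,j)$, and $D(h,x2^{-i\nu})>2^{-i}$ for $x=2\lambda\ell(2^{p+1})2^{-p\nu}$. With $q=\lceil\lambda^2\rceil$ we obtain
$$
\mathbb P\big(M^{T'}\le\lambda,\ \|T-T'\|>2^qr\big)\le\kappa\sum_{p\ge q}\sqrt{2\lambda\ell(2^{p+1})}\;2^{-p\nu/2}\le C\kappa e^{-\lambda^2/C}.
$$
If $M^{T'}\le\lambda$ and $\|T-T'\|\le2^qr$, then $\ell(u+v)\le\sqrt2\,\ell(u)\ell(v)$ gives $M^T\le C\lambda^2$. Therefore $\mathbb P(M^T>C\lambda^2)\le C\kappa e^{-\lambda^2/C}$, which is the assertion. ∎

**Theorem 2.5.** *Assume (R). There is a constant $\kappa$ such that $W-g$ is $\kappa$-isolated at every level, for every $g\in C(A)$.*

By conditioning, $g$ may also be random and independent of $W$. The hazard rate estimate in the proof is familiar from Gaussian anti-concentration [CCK15]. The induction over scales removes its dependence on the number of cells.

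*Proof.* Fix a smooth $\psi$ with $0\le\psi\le1$, equal to $1$ on $[-\frac12,\frac12]^d$ and supported in $(-1,1)^d$. With independent standard normal variables $\zeta_{j,z}$ put
$$
Y_j(t)=2^{-j\nu}\sum_{z\in\mathbb Z^d}\zeta_{j,z}\,\psi(2^{j+2}t-z),\qquad S_j=Y_0+\dots+Y_j .
$$

*Step 1: reduction to $S_j$.* For finitely many points $t_l$ and real weights $a_l$, let $\hat a(x)=\sum a_le^{i\langle t_l,x\rangle}$ and $u(y)=\sum a_l\psi(2^{j+2}t_l-y)$. The Sobolev inequality gives $\sum_zu(z)^2\le C\|u\|_{H^d}^2$. By Plancherel's theorem and the rapid decay of $\hat\psi$,
$$
\operatorname{Var}\sum_la_lY_j(t_l)\le C\,2^{-j(d+2\nu)}\int|\hat a(x)|^2(1+2^{-j}|x|)^{-d-5}dx .
$$
The sum over $j\ge0$ is at most $C\int|\hat a|^2(1+|x|)^{-d-2\nu}dx$. If $\sum a_l=0$, then by (R) this is at most $C\operatorname{Var}\sum a_lW(t_l)$. Hence there is $c_0>0$ such that, for every $j$,
$$
W\overset d=c_0\big(S_j-S_j(0)\big)+R_j \tag{2.3}
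$$
with an independent Gaussian field $R_j$. Its increment variances are bounded by those of $W$, so it can be taken continuous. Conditioning on $R_j$, it suffices to find $\kappa\ge2$ such that $S_j-g$ is $\kappa$-isolated at level $j$ for all $j$ and $g$.

*Step 2: induction on $j$.* The case $j=0$ is trivial, since $A$ has diameter one. Let $j\ge1$, $r=2^{-j}$, $h=S_j-g$ and $T=T(h)$. Put
$$
I_z=\tfrac r4\big(z+[-\tfrac12,\tfrac12]^d\big),\qquad J_z=\tfrac r4\big(z+(-1,1)^d\big).
$$
By the induction hypothesis and conditioning, $S_{j-1}-g$ is $\kappa$-isolated at all levels below $j$. Lemma 2.4, with $Y=Y_j$ and $M(t)=\sum_{z:\,t\in J_z}|\zeta_{j,z}|$, gives
$$
\mathbb P(M(T)>\lambda)\le C\kappa e^{-\lambda/C},
$$
where $C$ depends on neither $j$ nor $\kappa$.

For each $I_z$ meeting $A$, let $G_z=\max_{I_z\cap A}h-\max_{A\setminus J_z}h$. Then $G_z=r^\nu(\zeta_{j,z}-a_z)$, where $a_z$ is independent of $\zeta_{j,z}$. The hazard rate of the standard normal law at $y$ is at most $1+y^+$, so
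$$
\mathbb P(0\le G_z\le xr^\nu,\ \zeta_{j,z}\le\lambda)\le(1+\lambda)\,x\,\mathbb P(G_z>0).
$$
The event $G_z>0$ forces $T\in J_z$, so $\sum_z\mathbb P(G_z>0)\le2^d$. If $D(h,xr^\nu)>r$ and $T\in I_z$, then $0\le G_z\le xr^\nu$ and $\zeta_{j,z}\le M(T)$. Consequently
$$
\mathbb P\big(D(h,xr^\nu)>r\big)\le2^d(1+\lambda)x+C\kappa e^{-\lambda/C}.
$$
Only $x\le1$ needs proof. For $\lambda=C\log(C\kappa/x)$ the right side is at most $C'(\log\kappa)\sqrt x$, with $C'$ independent of $j$ and $\kappa$. The induction closes if $\kappa$ is chosen so that $C'\log\kappa\le\kappa$. ∎

**Definition 2.6.** For $f\in C(A)$ and $t\in A$, let $m_r(f,t)$ be the least integer $m\ge1$ for which there is $p\in\mathbb R^d$ with $|p|\le mr^{\nu-2}$ and
$$
f(s)\ge f(t)+\langle p,s-t\rangle-\tfrac m4\,r^{\nu-2}\big(r^2+|s-t|^2\big)\qquad\text{for all }s\in A. \tag{2.4}
$$

This number is finite and does not change when a constant is added to $f$. It is measurable, since the sets $\{m_r\le m\}$ are closed.

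**Proposition 2.7.** *For $X=W$ and for $X=\xi$,*
$$
\sup_r\ \sup_{g\in C(A)}\mathbb E\,m_r\big(X,T(X-g)\big)^{10}<\infty .
$$

*Proof.* Under (S), Taylor's formula gives $m_r\le C(1+\|X\|_{C^2(A)})$, which has all moments.

Assume (R), and let $r=2^{-j}$ and $T=T(X-g)$. Write $W$ as the sum of two independent copies of $W/\sqrt2$. Up to an additive constant, split each half into independent fields
$$
U_0+U_1+\dots+U_j+U_* .
$$
Here $U_0$ contains the linear part and the frequencies $|x|\le1$. For $i\ge1$, the field $U_i$ is stationary with frequencies $2^{i-1}<|x|\le2^i$, and $U_*$ is stationary with frequencies $|x|>2^j$. The variable $M_0=\|U_0\|_{C^2(A)}$ has all moments.

By (R), the spectral measures of the rescaled fields $2^{i\nu}U_i(2^{-i}\cdot)$ have uniformly bounded mass, and they are supported in the unit ball. So the $C^2$ norms of these fields on cubes of side one have uniformly Gaussian tails. The same holds for the supremum norm of $r^{-\nu}U_*(r\,\cdot)$, whose spectral measure has bounded mass and tails at most $CR^{-2\nu}$.

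If one component is removed from $X-g$, the other half of $W$ remains as an independent summand. By Theorem 2.5, the remainder is isolated at all levels with a fixed constant. Apply Lemma 2.4 at scale $2^{-i}$ to $Y=U_i$ and
$$
M=2^{i\nu}|U_i|+2^{i(\nu-1)}|\nabla U_i|+2^{i(\nu-2)}|\nabla^2U_i| ,
$$
and at scale $r$ to $Y=U_*$ and $M=r^{-\nu}|U_*|$. Denote the resulting variables $M^T$ by $M_i$ and $M_*$. Their tenth moments are bounded uniformly in $i$, $j$ and $g$. For $s\in A$ and $0\le i\le j$,
$$
|U_i(s)-U_i(T)-\langle\nabla U_i(T),s-T\rangle|\le CM_i\,2^{i(2-\nu)}|s-T|^2 .
$$
This follows from Taylor's formula if $\|s-T\|\le2^{-i}$, and by bounding the three terms separately otherwise. Moreover,
$$
|\nabla U_i(T)|\le CM_i\,2^{i(2-\nu)},\qquad|U_*(s)-U_*(T)|\le CM_*\,r^{\nu-2}\big(r^2+|s-T|^2\big).
$$

To treat the drift of $\xi$, split $\gamma$ at frequency $1/r$. By (R), the high frequency part is at most $Cr^{2\nu}$. The remaining part has gradient and Hessian on $A$ bounded by $C\sum_{i\le j}2^{i(2-2\nu)}\le Cr^{\nu-2}$.

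Take for $p$ the sum of the gradients at $T$ of all the smooth parts. Then
$$
m_r(X,T)\le C+C\sum_{\text{both halves}}\Big(M_*+\sum_{i=0}^j2^{-(j-i)(2-\nu)}M_i\Big).
$$
As $\nu<2$, Minkowski's inequality completes the proof. ∎

For the lower bound we need one drift under which the maximizer is both isolated and spread out.

**Lemma 2.8.** *There are $g_0\in C(A)$ and an event $E$ of positive probability, determined by $W$, such that*

*(i) $\mathbb P\big(E,\ \|T(\xi-g_0)-t\|\le r\big)\le Cr^d$ for all $r$ and all $t\in A$;*

*(ii) $\sup_r\mathbb P\big(E,\ D(\xi-g_0,xr^\nu)>r\big)\to0$ as $x\to0$.*

*Proof.* Under (R) take $g_0=-\gamma$ and $E=\{T(W)\in[\frac14,\frac34]^d\}$. In (2.3) with $j=0$, a sufficiently large value of $\zeta_{0,(2,\dots,2)}$ forces $E$, given all other variables. So $\mathbb P(E)>0$. Theorem 2.5 gives (ii), and shows that the maximizer is almost surely unique. The points $s$ that uniquely maximize $W$ on $s+[-\frac14,\frac14]^d$ form a stationary point process with mutual distances above $\frac14$. This process has finite intensity and contains $T(W)$ on $E$, which gives (i).

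Under (S), let $t_0$ be the centre of $A$ and take $g_0=-\gamma+L|t-t_0|^2$. Let $E$ be the event that $|\nabla W|\le L/2$ and $-L\le\nabla^2W\le L$ on $A$. It has positive probability for large $L$. On $E$, the function $h=\xi-g_0$ satisfies $-3L\le\nabla^2h\le-L$ and has negative outward derivative on each face of $A$. Its maximizer $T$ is therefore interior, and $h(T)-h(s)\ge L|s-T|^2/2$. This gives (ii). Finally, $\|T-t\|\le r$ implies $|\nabla h(t)|\le3L\sqrt d\,r$. Since $\nabla h(t)$ has a density bounded uniformly in $t$, (i) follows. ∎

## 3 Simulation Methods and Error Estimates

### 3.1 The optimal error

For $f,g\in C(A)$ put $\delta=\max_A(f-g)$ and $m=m_r(f,T(f-g))$. Call $f$ *$r$-marginal over $g$* if
$$
0<\delta\wedge1\le d\,m^5r^\nu .
$$
On other unit cubes this notion is defined by translation.

The next lemma shows that, among many extremal functions, most exceed the others only slightly. Its combination of position and slope is adapted from Dudley's approximation of convex bodies [Dud74].

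**Lemma 3.1.** *Consider a family of at least two continuous functions on $A$, of which only finitely many exceed any given level. All but at most $2\cdot4^dr^{-d}$ of its extremal members are $r$-marginal over the maximum of the other members.*

*Proof.* To each exceptional member $f$ attach $\delta$, $m$, the maximizer $T$ and a vector $p$ from (2.4). Put $a=mr^{\nu-2}$ and $y=T+p/a\in[-1,2]^d$. Since $f$ is not marginal, $\delta>dm^5r^\nu$ and $m^5r^\nu<1$. The latter implies $m^2r<1$.

Let $f,f'$ be two such members with the same $m$, and let $u=T-T'$. We have $\delta\le f(T)-f'(T)$ and $\delta'\le f'(T')-f(T')$. Adding these inequalities and using (2.4) twice gives
$$
\delta+\delta'\le\langle p-p',u\rangle+\tfrac a2(r^2+|u|^2)
=a\big(\langle y-y',u\rangle-\tfrac12|u|^2+\tfrac12r^2\big)\le\tfrac a2\big(|y-y'|^2+r^2\big).
$$
If $y$ and $y'$ lay in a common cube of side $m^2r$, the right side would be at most $dm^5r^\nu$, a contradiction. So at most $(4/(m^2r))^d$ exceptional members have a given value of $m$. Summing over $m$ proves the lemma. ∎

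**Theorem 3.2.** *Assume (R) or (S). For each $b\in\mathbb N$ there are constants $c,C>0$ such that*
$$
\Big(\frac{c\,b^d}{k}\Big)^{\nu k/d}\le e(k,b)=\mathbb P(N_K\ge k)\le\Big(\frac{C\,b^d}{k}\Big)^{\nu k/d}\qquad\text{for all }k\ge b^d .
$$
*If (G) also holds, then $c$ and $C$ can be chosen independently of $b$.*

*Proof.* In this proof, constants may depend on $b$ if (G) fails.

*Upper bound.* Fix $g\in C(A)$ and write $f=u+\xi$. Neither $T(f-g)$ nor $m$ depends on $u$. For every $w>0$ we have $\int_0^\infty e^{-\delta}\mathbf 1\{\delta\wedge1\le w\}\,d\delta\le w$. Integrating over $u$ first, and then using the Cauchy–Schwarz inequality, Proposition 2.7 and (2.1), we get
$$
\Lambda(f\text{ is }r\text{-marginal over }g)\le d\,r^\nu\,\mathbb E\big[e^{\max_A(\xi-g)}m^5\big]\le Cr^\nu e^{-\min_Ag}\le Cr^\nu V_A(g). \tag{3.1}
$$
By translation invariance, the same holds on every unit cube.

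Write $N=N_K$ and $a_n=\mathbb E[N;N\ge n]$. For $n\ge4^{d+1}b^d$, choose the smallest dyadic $r$ with $2\cdot4^db^dr^{-d}\le n/2$. Then $r^d\le Cb^d/n$. Suppose that $N\ge n$. By Lemma 3.1, there are at least $N/2$ pairs $(f,A_i)$ such that $f\in\Phi$ is $r$-marginal on $A_i$ over the maximum of $\Phi\setminus\{f\}$. For each such pair, $\Phi\setminus\{f\}$ has at least $n-1$ extremal functions on $K$, because deleting one function leaves the other extremal functions extremal. The Mecke formula, (3.1), (2.2) and Lemma 2.2(c) give
$$
\tfrac12a_n\le Cr^\nu\,\mathbb E\Big[\sum_iV_{A_i}(Z);N\ge n-1\Big]\le Cr^\nu\,\mathbb E[V_K(Z);N\ge n-1]=Cr^\nu a_{n-1}.
$$
Thus $a_n\le(C_1b^d/n)^{\nu/d}a_{n-1}$. Taking $C_1\ge4^{d+1}$ makes this true for all $n\ge1$. Since $a_0\le b^d\,\mathbb EN_A\le Ck$, we conclude that
$$
\mathbb P(N\ge k)\le\frac{a_k}k\le C\Big(\frac{(C_1b^d)^k}{k!}\Big)^{\nu/d}.
$$
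The upper bound follows from $k!\ge(k/e)^k$.

*Lower bound.* Take $g_0$ and $E$ from Lemma 2.8. Under (G), let $\mathcal L=q\mathbb Z^d$ for an integer $q\ge2$, and otherwise let $\mathcal L=\{0\}$. Define $g=g_0(\cdot-z)$ on $z+A$ for $z\in\mathcal L$. Put $\eta=xr^\nu$ with $x\le1$. Let $E_r$ be the part of $E$ on which

* $D(\xi-g_0,\eta)\le r$ and $\max_A|\xi|\le C_0$;
* $\xi-g\le\max_A(\xi-g_0)-1$ on $z+A$, for every $z\in\mathcal L\setminus\{0\}$.

By Lemmas 2.8 and 2.3, we can fix $x$ small and $C_0$, $q$ large so that $\mathbb P(E_r)\ge\mathbb P(E)/2$ for all $r$.

Let $F_0$ be the set of functions $f=u+\xi$ for which $\xi$ satisfies $E_r$ and $0<\max_A(f-g_0)<\eta$. Call $T(f-g_0)$ the peak of $f$. On $F_0$ the height $u$ is bounded and, given $\xi$, ranges over an interval of length $\eta$. Therefore
$$
\Lambda(F_0)\ge c_2\eta,\qquad\Lambda(f\in F_0,\ \|\text{peak}-t\|\le r)\le C_2\,\eta r^d\quad(t\in A). \tag{3.2}
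$$

Let $F_z$ be the translate of $F_0$ to the cube $z+A$. We use those $z\in\mathcal L$ with $z+A\subset K$. Their number $n$ satisfies $cb^d\le n\le b^d$, and the sets $F_z$ are disjoint. Choose the largest dyadic $r$ with $kC_2r^d\le c_2n/2$, so that $r^d\ge cb^d/k$.

Call a $k$-tuple from $\bigcup F_z$ good if any two members of the same $F_z$ have peaks more than $r$ apart. Choosing the members successively, we see from (3.2) that the good tuples have $\Lambda^k$-measure at least $(c_2n\eta/2)^k$. In a good tuple, each member exceeds $g$ at its own peak and lies below $g$ at all other peaks.

The law of $N$ is unchanged if $\Lambda$ is replaced by $\tau\Lambda$. Take $\tau=k/n$. Suppose that exactly $k$ functions exceed $g$ somewhere on the $n$ chosen cubes, and that they form a good tuple. Then all of them are extremal. Hence
$$
\mathbb P(N\ge k)\ge e^{-\tau nV_A(g_0)}\frac{(\tau c_2n\eta/2)^k}{k!}\ge\big(\tfrac12c_2e^{-V_A(g_0)}x\,r^\nu\big)^k ,
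$$
which is the lower bound. ∎

**Corollary 3.3.** *Assume (G) in addition. Let $k^*$ be the least number of retained paths with which an error of at most $\varepsilon$ can be attained on $K$. Uniformly in $b\in\mathbb N$ and $0<\varepsilon\le\frac12$,*
$$
k^*\asymp b^d+\frac{\log(1/\varepsilon)}{\log\big(2+b^{-d}\log(1/\varepsilon)\big)} .
$$

*Proof.* Choose $t_i\in A_i$. By (2.1) and (2.2), $V_K(Z)\ge c\sum_ie^{-Z(t_i)}$. Each summand is standard exponential. By Markov's inequality, with probability at least $3/4$, at least half of the summands exceed $1/8$. So $\mathbb P(V_K(Z)\ge c_3b^d)\ge3/4$. Lemma 2.2(c) gives
$$
\mathbb P\big(N_K\le k,\ V_K(Z)\ge c_3b^d\big)\le k/(c_3b^d).
$$
Hence $k^*\ge c_3b^d/4$. The rest follows by inverting the bounds of Theorem 3.2, since the solution $y\ge1$ of $y\log y=x$ is of order $1+x/\log(2+x)$. ∎

The same argument applies to Sylvester's question for Gaussian fields.

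**Theorem 3.4.** *Assume (R) or (S). Let $X=\zeta+X'$ on $A$, where $\zeta$ is a nondegenerate normal variable, $X'$ is an independent continuous Gaussian field, and $X'-X'(0)\overset d=W$. Let $s_k$ be the probability that each of $k$ independent copies of $X$ is strictly the largest somewhere in $A$. Then, with constants depending on the law of $X$,*
$$
c\,k^{-\nu/d}\le s_k^{1/k}\le C\,k^{-\nu/d},\qquad k\ge1 .
$$

*Proof.* Condition on $X'$. Since $\zeta$ has a bounded density, Proposition 2.7 shows that $X$ is $r$-marginal over any given $g$ with probability at most $Cr^\nu$. For $k\ge4^{d+1}$, take the smallest dyadic $r$ with $2\cdot4^dr^{-d}\le k/2$. If all $k$ copies are extremal, then at least half are marginal, and any $k-1$ of them are extremal among themselves. Exchangeability gives $s_k\le Ck^{-\nu/d}s_{k-1}$, and the upper bound follows.

For the lower bound, use the events $E_r$ above with $\mathcal L=\{0\}$. Let $F_0$ be the event that $X-X(0)-\gamma$ satisfies $E_r$ and that $0<\max_A(X-\gamma-g_0)<\eta$. The density of $\zeta$ is bounded, and is bounded below on compact sets. So (3.2) holds with the law of $X$ in place of $\Lambda$. With $r$ chosen as before, the $k$ copies form a good tuple with probability at least $(c\eta)^k$, and then all are extremal. ∎

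**Remark 3.5.** Stationary Matérn fields of smoothness other than $2$ satisfy these assumptions. Their Cameron–Martin space contains a function equal to one on $A$, and $\zeta$ can be taken as the coordinate along it. For $\gamma(h)=|h|^2$ and $X'=W$, the paths are affine. The event then says that $k$ Gaussian points in $\mathbb R^{d+1}$ are all vertices of their convex hull, with outer normals in a fixed cone. In this case the exponent $2/d$ agrees with Bárány's [Bár01].

### 3.2 Approximation by truncated series

Suppose that $\Phi$ is represented on $K$ as $\{\eta_i-\log\Gamma_i\}$, with independent, identically distributed fields $\eta_i$ that are independent of the $\Gamma_i$. The canonical representation, the representation with independent random translations in [Oes09] and the normalized representation of [OSZ18] have this form.

**Proposition 3.6.** *For every such representation and every finite $B\subset K$, retaining the first $k$ terms gives an error of at least*
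$$
\frac{\theta_B}{\#B}\Big(1-\frac1{\theta_B}\Big)^k .
$$
*In particular, the error decays at best exponentially. Under (G) it is at least $c\,e^{-Ck/b^d}$.*

*Proof.* Put $Y_t=e^{\eta_1(t)}$, so that $\mathbb EY_t=1$ and $\mathbb E\max_BY_t=\theta_B$. Consider a term with arrival time $x$ and with $e^{\eta(t)}=y$. The probability that no other term exceeds it at $t$ is $e^{-x/y}$. Given this, the number of earlier terms is Poisson with mean $x\,\mathbb E(1-Y_t/y)^+\ge x(1-1/y)^+$.

Integrate over $x$ with the Mecke formula. It follows that the term attaining $Z(t)$ has index above $k$ with probability at least $\mathbb E\varphi(Y_t)$, where $\varphi(y)=y\,((1-1/y)^+)^k$. This function is nonnegative and convex, so
$$
\sum_{t\in B}\mathbb E\varphi(Y_t)\ge\mathbb E\varphi\big(\max_BY_t\big)\ge\varphi(\theta_B).
$$
This proves the first bound. For $B=K\cap\mathbb Z^d$ we have $\theta_B\ge\theta_{\{0,1\}^d}>1$, and under (G) Lemma 2.3 gives $\theta_B\ge c\,\#B$. ∎

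### 3.3 Simulation cube by cube

We now count discarded paths as well. A *draw* is a fresh copy of $W$ on $K$, plus a drift chosen beforehand. As in the continuum error estimates of [Oes09], paths are treated as available in full. Scalar random variables, additive constants and the evaluation of functionals of drawn paths are not counted.

Let $P$ denote the law of $\xi$. The following lemma permits rejection sampling from Gaussian mixtures. For finite sets of sites, this approach appears in [OSS19].

**Lemma 3.7.** *For fixed $b$ there are a constant $C_b$ and a countable mixture $Q$ of laws of $\xi$ plus a deterministic drift such that $e^{\max_K\xi}P\le C_bQ$.*

*Proof.* Let $H_0=\{0\}$ and $H_j=K\cap2^{-j}\mathbb Z^d$ for $j\ge1$. For $t\in H_j$, put $\Delta_{j,t}=\xi(t)-\xi(t')$, where $t'$ is a nearest point of $H_{j-1}$. Choose weights $w_j$ proportional to $j^{-3}$ with sum one. Let $\Psi_j$ be the average of $e^{\Delta_{j,t}/w_j}$ over $t\in H_j$. Chaining and Jensen's inequality give
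$$
\max_K\xi\le\sum_jw_j\big(\log\#H_j+\log\Psi_j\big)\le C_b'+\log\sum_jw_j\Psi_j .
$$
The means and variances of the $\Delta_{j,t}$ decay geometrically in $j$, so $\sup_j\mathbb E\Psi_j<\infty$. Let $Q$ be proportional to $(\sum_jw_j\Psi_j)P$. Tilting $P$ by $e^{\Delta_{j,t}/w_j}$ adds the drift $\operatorname{Cov}(W(\cdot),\Delta_{j,t})/w_j$, so $Q$ has the required form. ∎

Under $\Lambda$, the height $\max_Af$ has intensity $\theta_Ae^{-y}dy$. Independently of it, the shape $f-\max_Af$ has the law of $\xi-\max_A\xi$ under $\theta_A^{-1}e^{\max_A\xi}P$. By Lemma 3.7 with $b=1$, one shape costs a geometric number of draws, independent of the outcome.

The following method is the algorithm of [DEO16], with unit cubes in place of sites and with the normalized paths of [OSZ18]. For $i=1,\dots,b^d$:

1. Generate a fresh Poisson process $\Phi_i$ with intensity $\Lambda$, in decreasing order of the height $\max_{A_i}f$.
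2. Call $f$ admissible if, on $A_1\cup\dots\cup A_{i-1}$, it lies below the maximum of the functions kept so far.
3. Stop, without generating the next shape, once the next height is below the minimum on $A_i$ of the upper envelope of the kept and admissible functions.
4. Keep those admissible functions which are extremal on $A_i$ in this family.

**Proposition 3.8.** *The maximum of the kept functions has the law of $Z$ on $K$. Under (G), the probability that more than $k$ draws are needed is at most $e^{Cb^d-ck}$.*

*Proof.* By induction and Lemma 2.2(b), the functions kept before stage $i$, together with all admissible members of $\Phi_i$, form a copy of $\Phi$. Its extremal functions on $A_1\cup\dots\cup A_i$ are those kept after stage $i$. This proves exactness.

Given the kept functions, the remaining admissible members of $\Phi_i$ and the inadmissible members form independent Poisson processes on disjoint sets, each with intensity at most $\Lambda$. Later stages depend on stage $i$ only through the kept functions. So, given the output, these remainders are independent for different $i$.

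A function is generated at stage $i$ only if its height is at least $\min_{A_i}Z$. Given the output, the total number of discarded shapes is therefore dominated by a Poisson variable with mean
$$
\theta_A\sum_ie^{-\min_{A_i}Z}\le C\,V_K(Z),
$$
by (2.1) and (2.2). Let $S$ be the total number of shapes. For a fixed $z>1$ close enough to one, Lemma 2.2(c) gives
$$
\mathbb Ez^S\le\mathbb E\big[z^{N_K}e^{C(z-1)V_K(Z)}\big]=\mathbb E\Big(\frac z{1-C(z-1)}\Big)^{N_K}\le\mathbb E\,2^{N_K}.
$$
By Theorem 3.2 the right side is at most $e^{Cb^d}$. Each shape costs an independent geometric number of draws. So the total number $M$ of draws satisfies $\mathbb Ee^{cM}\le e^{Cb^d}$ for some $c>0$, and Markov's inequality completes the proof. ∎

### 3.4 Simulation by records

For a fixed window, a superexponential error can be reached even in the number of draws. Here we assume that the deterministic functional $V_K$ can be evaluated. Let $\Lambda_g$ be the normalized restriction of $\Lambda$ to $\{f\not\le g\text{ on }K\}$.

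1. Draw $\xi$, and set $g=\xi$ and $\tau=0$.
2. Increase $\tau$ by an exponential variable of rate $V_K(g)$, and sample $f$ from $\Lambda_g$.
3. If $f(0)>0$, return $g-\log\tau$. Otherwise replace $g$ by $g\vee f$ and go to step 2.

**Proposition 3.9.** *Fix $b$. The output has the law of $Z$ on $K$. Step 2 can be carried out so that, for some $c=c(b)>0$ and all large $k$, the method needs more than $k$ draws with probability at most $k^{-ck}$.*

*Proof.* Constants may depend on $b$.

*Exactness.* Let functions arrive according to a Poisson process with intensity $d\tau\otimes\Lambda$. The first arrival with $f(0)>0$ occurs at a standard exponential time $\sigma$. Given $\sigma$, the earlier arrivals, lowered by $\log\sigma$, are Poisson with intensity $\Lambda$ restricted to $\{f(0)\le-\log\sigma\}$. Together with $\xi-\log\sigma$, they form a copy of $\Phi$. The method generates exactly those arrivals up to time $\sigma$ which exceed the current maximum somewhere on $K$.

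*Step 2 needs a bounded number of draws.* Under $\Lambda_g$ we have $f=\xi'-\max_K(\xi'-g)+\delta$. Here $\delta$ is standard exponential, and $\xi'$ is independent of $\delta$ with law $\pi=V_K(g)^{-1}e^{\max_K(\xi-g)}P$. Let $t_0$ minimize $g$. Then $P_0=e^{\xi(t_0)}P$ is the law of a single draw. By (2.1) and Lemma 3.7,
$$
\theta_K^{-1}P_0\le\pi\le e^{\max_K\xi}P\le C_bQ . \tag{3.3}
$$
Fix $n$ so that $\epsilon:=(1-1/(2C_b))^n\le1/(2\theta_K)$. Then $\pi'=(\pi-\epsilon P_0)/(1-\epsilon)$ is a probability measure bounded by $2C_bQ$. Make up to $n$ rejection trials for $\pi'$ with this bound. If all fail, which has probability $\epsilon$, draw from $P_0$. The result has law $\pi$ and takes at most $n+1$ draws, whatever $g$ is.

*The number of rounds.* Fix $0<\beta<(\nu\wedge1)/2$ and $\lambda\ge1$. Call a round regular if $\delta\ge1/\lambda$ and the $\beta$-Hölder seminorm of $f$ is at most $\lambda$. By (3.3) and Markov's inequality, a round is irregular with probability at most $C/\lambda$, given the past.

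Partition $K$ into at most $C\lambda^{2d/\beta}$ cubes on which the functions of regular rounds oscillate by at most $1/(2\lambda)$. For a regular round that does not stop the method, let $T$ maximize $f-g$. Since $f(0)\le0$, the value $f(T)$ lies in $[\min_K\xi,\,C\lambda]$. Along the regular rounds whose $T$ lies in a given cube, these values increase by at least $1/(2\lambda)$ each time.

If $\min_K\xi\ge-k^{2/3}$, there are thus at most $C\lambda^{1+2d/\beta}(k^{2/3}+\lambda)$ such rounds. For $\lambda=k^a$ with small $a>0$ and large $k$, this is at most $k/2$. The probability of more than $k$ rounds is therefore at most
$$
Ce^{-ck^{4/3}}+2^k\,(Ck^{-a})^{k/2}.
$$
Each round takes a bounded number of draws, so the assertion follows. ∎

## 4 Comparison of the Methods

Assume (R) or (S), together with (G). The numbers of paths needed for an error of at most $\varepsilon\le\frac12$ on $[0,b]^d$ are as follows.

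| Method | Number of paths |
|---|---|
| Optimal selection (paths retained) | of order $b^d+\log(1/\varepsilon)\big/\log\big(2+b^{-d}\log(1/\varepsilon)\big)$ |
| Any series of Section 3.2 | at least $c\,b^d\log(c/\varepsilon)$ |
| Cube by cube (paths drawn) | at most $C\,(b^d+\log(1/\varepsilon))$ |
| Records (paths drawn; $b$ fixed, $\varepsilon$ small, $V_K$ known) | at most $C(b)\log(1/\varepsilon)/\log\log(1/\varepsilon)$ |

Thus simulation cube by cube is optimal up to a constant factor for $\varepsilon\ge e^{-b^d}$. Simulation by records is optimal up to a constant factor as $\varepsilon\to0$ on a fixed window. The lower bounds refer to the pathwise error of Definition 2.1, and make no claim about the total variation distance of approximations built in other ways.

We have not shown that $k^{\nu/d}e(k,b)^{1/k}$ converges, nor that a single method draws an optimal number of paths in the whole range of $b$ and $\varepsilon$.
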